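# A Nearly Instance-Optimal Graph Sample for All Robust Statistics of the Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eden, Jain, Pinar, Ron and Seshadhri gave conditions under which a small sample of a graph reveals its degree distribution at all scales. We show that in their standard model (vertex, degree and neighbor queries, with the number of vertices $n$ known), one sampler is nearly optimal on *every* graph for *every* robust statistic of the degrees. A statistic is robust if it is 1-Lipschitz for their bicriteria notion of approximation. After normalization, this covers the cumulative degree distribution, its tail, the logarithm of any moment or symmetric norm, and the distance to power laws.

Suppose an algorithm estimates such a statistic within $\alpha$ on all graphs, and makes fewer than $Q$ expected queries on $G$. It may contain a complete copy of $G$. Our sampler is given the budget $Q$, but not the statistic. It makes $Q\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ queries and estimates the statistic on $G$ within $2\alpha+4\varepsilon$.

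For the cumulative distribution and for each moment, we give formulas for the complexity of each graph, and algorithms that need no budget. For moments, these algorithms are instance-optimal up to $\mathrm{poly}(\varepsilon^{-1}\log n)$ factors. For the cumulative distribution, they match competitors whose error is smaller by a factor $O(\log n)$. We prove that this factor is necessary up to $O(\log\log n)$.

## 1 Introduction

Large networks are studied through samples, and the degree distribution is usually the first thing read off a sample. Many sampling methods compete for this job, among them vertex sampling, snowball sampling and random walks [LF06, ANK14]. Which one works best appears to depend on both the network and the quantity being measured.

Eden et al. [EJPRS18] gave a provable algorithm, SADDLES, for the entire distribution. On a graph with $n$ vertices and $m$ edges it makes $\widetilde O(n/h+m/z^2)$ queries, where $h$ and $z$ measure the fatness of the tail. Bishnu, Chanda and Mishra [BCM25] allowed random edge queries as well. They showed that $\widetilde\Theta(\min(n,m/h))$ is then the worst-case complexity over graphs with given $n,m,h$. Neither result says what is possible on a given graph, or whether a different question calls for a different sample.

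*Is there one way of sampling that is as good as any other, on every graph and for every reasonable question about its degrees?*

We prove that there is, up to polylogarithmic factors in the number of queries and a constant factor in the error.

### 1.1 Problem description

Graphs are simple, have vertex set $V=[n]$, and have at least one edge. The degree of $v$ is $d_v$, and $d_{(1)}\ge\dots\ge d_{(n)}$ are the sorted degrees. The *complementary cumulative degree histogram* (ccdh) of $G$ is
$$N(d)=N_G(d)=|\{v:d_v\ge d\}|\qquad\text{for real } d>0.$$
The index $h$ is the largest integer with $N(h)\ge h$. The index $z$ is the minimum of $\sqrt{dN(d)}$ over integers $d$ with $N(d)>0$. We write $M_s=\sum_v d_v^s$.

A *profile* is a bounded, non-increasing, left-continuous function $(0,\infty)\to[0,\infty)$ with bounded support.

**Definition 1.1.** For profiles $A,A'$, write $A\preceq_\varepsilon A'$ if $A(d)\le e^{\varepsilon}A'(e^{-\varepsilon}d)$ for all $d>0$. Write $A\approx_\varepsilon A'$ if this holds in both directions. Let $\rho(A,A')$ be the least such $\varepsilon$.

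Up to a constant factor in $\varepsilon$, this is the $(\varepsilon,\varepsilon)$-approximation of [EJPRS18]. We use exponentials so that $\rho$ obeys the triangle inequality.

**Definition 1.2.** A *statistic* is a map $f$ from graphs to a pseudometric space. It is *robust* if $\mathrm{dist}(f(G),f(H))\le\rho(N_G,N_H)$ for all $G,H$.

The following statistics are robust (§2.1):

- the ccdh, and its tail above any fixed degree;
- $\ln h$, $\ln d_{(1)}$, and $\frac1{s+1}\ln M_s$ for any $s>0$;
- half the logarithm of any symmetric norm of the degree sequence;
- the $\rho$-distance to any fixed family of profiles, such as the power laws.

**The query model.** Our algorithms use the Standard Model (SM) of [EJPRS18]. They know $n$, and may ask for a uniform random vertex, the degree of a vertex, or a uniform random neighbor of a vertex.

Our competitors are stronger. They may ask for the degree of any $v\in[n]$, for the $j$th neighbor of $v$, or whether a given pair is an edge. These queries simulate the SM with constant overhead. A competitor is *$\alpha$-correct* for $f$ if, on every graph $H$, its output is within $\alpha$ of $f(H)$ with probability at least $2/3$.

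**Definition 1.3.** $\mathrm{OPT}_{f,\alpha}(G)$ is one plus the infimum, over all $\alpha$-correct competitors, of the expected number of queries made on $G$.

The competitor is chosen after $G$. It may hold a copy of $G$, including labels and the order of adjacency lists, and only has to notice when that copy is misleading.

### 1.2 Our contributions

- **One sample for all robust statistics.** Our sampler, SHADE, competes with $\mathrm{OPT}_{f,\alpha}(G)$ for all robust $f$ simultaneously. There is no assumption on $G$.
- **A description of what can be hidden.** For each budget we define an explicit *shadow*, which depends only on the degree sequence. The shadow can be planted in $G$ undetectably, and the ccdh of $G$ plus its shadow can be learned.
- **The complexity of each graph.** We obtain formulas for the ccdh and for all moments, with algorithms that take no advice.

All bounds concern queries. The polylogarithmic factors are large, and we make no practical claims. Our lower bounds do not cover competitors that have random edge queries, or that may err on graphs outside a promised class.

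### 1.3 Theoretical results in detail

Throughout, $0<\varepsilon\le1/10$ and $n$ is sufficiently large. The notation $\widetilde O,\widetilde\Omega$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

**Theorem 1.4.** *There is an SM algorithm that, given $\varepsilon$ and an integer $Q\ge1$, makes $\widetilde O(Q)$ queries to $G$ and outputs a graph $\widehat G$. With probability at least $1-n^{-2}$, for every robust $f$ and every $\alpha\ge0$,*
$$\mathrm{OPT}_{f,\alpha}(G)\le Q\quad\Longrightarrow\quad \mathrm{dist}\big(f(\widehat G),f(G)\big)\le2\alpha+4\varepsilon .$$

The complexities are governed by the running average of the ccdh,
$$\Phi(t)=\frac1t\int_0^tN(x)\,dx=\sum_v\min(1,d_v/t).$$

**Definition 1.5.** For $\eta\ge0$, the index $\kappa_\eta(G)$ is the least integer $q\ge n/h$ such that $\Phi(iq)\le e^\eta d_{(i)}$ for all $1\le i\le n/q$.

Write $\mathrm{OPT}_\varepsilon$ when the statistic is the ccdh and the error is $\varepsilon$.

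**Theorem 1.6.**

1. *For every $G$, $\ \widetilde\Omega(\kappa_{3\varepsilon})\le\mathrm{OPT}_\varepsilon(G)\le\widetilde O(\kappa_{\varepsilon/3})$.*
2. *There is an SM algorithm, given only $n$ and $\varepsilon$, that is $\varepsilon$-correct for the ccdh. On every $G$ it makes $\widetilde O(\kappa_\eta)\le\widetilde O(\mathrm{OPT}_{\eta/3}(G))$ expected queries, where $\eta=\Theta(\varepsilon/\log n)$.*
3. *Let $1/\log n\le\eta\le1/10$. Every $\frac1{10}$-correct algorithm for the ccdh makes $\widetilde\Omega(n^{\eta/150})\cdot\mathrm{OPT}_\eta(G)$ expected queries on some $G$.*

By part 3, an algorithm that decides for itself when to stop can be within polylogarithmic factors of $\mathrm{OPT}_\eta$ only if $\eta=O(\log\log n/\log n)$. So the budget in Theorem 1.4 cannot be dispensed with in general.

We always have $\kappa_\eta=O((n+m)/h)$. For $m\ge n$, part 2 therefore attains the bound of [BCM25] without random edges. It can be far better. Take a clique on $n^{3/4}$ vertices and a perfect matching on the rest. Both earlier bounds are of order $n^{3/4}$, while $\kappa_\eta=O(n^{1/4}/\eta)$.

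For moments, no loss in accuracy is needed.

**Theorem 1.7.** *Fix a real $s>0$. Let $\kappa^{(s)}(G)$ be the least positive integer $q$ with*
$$\sigma(q):=(n/q)^{s+1}+\sum_{1\le i\le n/q}\Phi(iq)^s\ \le\ M_s .$$
*There is an SM algorithm, given only $n,s,\varepsilon$, that outputs a value in $(1\pm\varepsilon)M_s$ with probability at least $2/3$ and makes $\widetilde O(\kappa^{(s)})$ expected queries. Conversely, $\mathrm{OPT}_{\ln M_s,\,\ln2}(G)=\widetilde\Omega(\kappa^{(s)})$ for every $G$. The hidden factors depend on $s$.*

On the graph above, the worst-case optimal bound of [GRS11, ERS17] for $s=3$ is $n^{2/3}$, while $\kappa^{(3)}=\Theta(n^{1/4})$.

### 1.4 Challenges and main idea

A sampler cannot learn everything that a competitor knows. The competitor may know the label of a high-degree vertex that no small sample will meet. So we do not try to learn $G$. We learn a *different* graph, which the competitor cannot tell from $G$.

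Two things can be hidden from about $q$ queries. One is a dense block on about $n/q$ vertices. The other is a sequence of hubs, fed by diverting about a $1/q$ fraction of the edges of $G$. If the $i$th hub is joined to each $v$ with probability $\min(1,d_v/(iq))$, then its degree is about $\Phi(iq)$. The total demand on $v$ is only $O(d_v\log n/q)$, so all the hubs fit at once. The block and the hubs form the shadow.

Conversely, at most $\Phi(t)$ vertices have degree above $t$. A vertex of degree noticeably above $\Phi(t)$ thus has many neighbors of degree at most $t$, and can be reached through them. It follows that whatever our sample misses is small compared with the shadow. Adding the shadow to our estimate absorbs the error.

A fast competitor must give essentially the same answer on $G$ as on $G$ with its shadow planted. So the statistic is nearly the same on the two graphs, and we can evaluate it on the second.

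The planting must work in an arbitrary labeled graph, keep the graph simple, and preserve *exactly* the degree of almost every vertex. It must also produce a ccdh that the sampler can predict.

### 1.5 Related work

The closest results are [EJPRS18] and [BCM25]. The latter answers Problem 98 of sublinear.info in the worst case. Worst-case optimal bounds are known for the average degree [Fei06, GR08], for moments [GRS11, ERS17], and for the $h$-index [AN22]. Bounds that adapt to the arboricity or the matching number, in models with random edges, appear in [ERV25, FS26].

We borrow several techniques. Simulating edge samples through a vertex sample is from [ELRS15, ERS17], and was applied to the ccdh with inverse-degree weights in [EJPRS18]. Reaching heavy vertices through light neighbors, and correcting for the fraction of such neighbors, goes back to [GR08, GRS11]; see also [ER18]. Hidden cliques and hidden hubs are the hard instances of [Fei06, GR08, GRS11], where they are placed in specially built graphs. Lemma 3.2 is the standard lower bound argument for randomized certificate complexity [Aar08].

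Instance optimality was introduced in [FLN03] and studied for query algorithms in [GKN20]. It can fail for subgraph detection [BGN23], and it holds for personalized PageRank on sparse graphs [BJTWY26]. Theorem 1.4 is in the spirit of the canonical testers for dense graphs [GT03] and for symmetric properties of distributions [Val11], whose guarantees are worst-case.

## 2 Preliminaries

We use the Chernoff bound in the following form.

**Theorem 2.1.** *Let $Y$ be a sum of independent random variables in $[0,B]$. For $x\ge\mathbf E Y$ and $0<\delta\le1$,*
$$\Pr[|Y-\mathbf EY|>\delta x]\le2\exp(-\delta^2x/3B).$$

"Whp" means with probability at least $1-n^{-10}$. Every union bound below is over $O(n^3)$ such events.

The relations $\preceq_\varepsilon$ are preserved under sums, and their parameters add under composition. The function $\Phi$ is non-increasing, and $N(t)\le\Phi(t)\le\min(n,2m/t)$.

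### 2.1 More on the statistics and indices

For a profile $A$, put $M_s(A)=\int_0^\infty sx^{s-1}A(x)\,dx$. Then $M_s(N)=M_s$, and
$$A\preceq_\varepsilon A'\ \Longrightarrow\ M_s(A)\le e^{(s+1)\varepsilon}M_s(A').\tag{1}$$

Suppose $N_G\approx_\varepsilon N_H$. The sum of the $j$ largest degrees is $\int\min(j,N(x))\,dx$, so it changes by a factor of at most $e^{2\varepsilon}$ between $G$ and $H$. By Ky Fan's dominance theorem, so does every symmetric norm. Both $h=\sup_d\min(d,N(d))$ and $d_{(1)}$ change by a factor of at most $e^\varepsilon$. For the tail above $d_0$, use the pseudometric that imposes Definition 1.1 only for $d\ge e^\varepsilon d_0$. Distance to a fixed family is 1-Lipschitz by the triangle inequality. This verifies the examples of §1.1.

**Claim 2.2.** *We have $m\le hn$ and $n/h\le\kappa_\eta\le\kappa_0\le n$. Moreover, $\kappa_0=O((n+m)/h)$ and $\kappa_0=O(n/h+m/z^2+m/d_{(1)})$.*

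*Proof.* Let $a=N(h+1)\le h$. At most $h(n-a)$ edges have an endpoint of degree at most $h$, and there are at most $a^2\le ha$ other edges. So $m\le hn$. The value $q=n$ satisfies Definition 1.5, since $\Phi(n)=2m/n\le d_{(1)}$.

For $q\ge n/h$, only indices $i\le h$ matter. The $i$th condition holds once $q\ge2m/(i\,d_{(i)})$, and $d_{(i)}\ge h$. Also, either $d_{(i)}=d_{(1)}$ or $1\le N(d_{(i)}+1)<i$. In the second case $z^2\le2i\,d_{(i)}$. ∎

In particular, $\kappa_\eta=\Theta(n/h)$ whenever $m=O(n)$. The term $m/d_{(1)}$ is absent from the bound for SADDLES, whose sample sizes are set using $h$ and $z$. Without that advice it is needed: a $\sqrt n$-regular graph has $n/h+m/z^2=O(\sqrt n)$, but $\kappa_\eta\ge e^{-\eta}n$ for $\eta\le1$.

### 2.2 The shadow

Let $c$ be a large absolute constant and $c'$ a sufficiently larger one. Set
$$\delta=1/\lceil c'/\varepsilon\rceil,\qquad\Lambda=\lceil c\,\delta^{-4}\ln n\rceil .$$
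Constants in $O(\delta)$ do not depend on $c'$, so any bound $O(\delta)$ is at most $\varepsilon$.

**Definition 2.3.** For an integer $q$ with $\Lambda^2\le q<n$, let $k=\lceil\Lambda n/q\rceil$, $K=k/\delta$, and $I=\{1,\dots,\lfloor n/q\rfloor\}$. The *shadow* of $G$ at budget $q$ is
$$S_q(d)=K\cdot\mathbb 1[d\le k]+|\{i\in I:\Phi(iq)\ge d\}| .$$
For $q\ge n$, set $S_q=0$.

Thus $S_q$ is the ccdh of $K$ vertices of degree $k$, together with hubs of degrees $\Phi(q),\Phi(2q),\dots$. We write $S$ when $q$ is clear. For $q<n$,
$$\Lambda\le k\le2\Lambda n/q,\qquad |I|\le n/q\le k/\Lambda,\qquad K\le\delta^2n.\tag{2}$$

## 3 The Main Result and SHADE

Set $r=\lceil cq\delta^{-3}\ln n\rceil$, $\ell=\lceil c\delta^{-3}\ln n\rceil$, and $D=\{e^{j\delta}:j=0,1,2,\dots\}\cap[1,n]$. The degree of every sampled vertex is queried.

> **SHADE$(q,\varepsilon)$**
> 1. If $q\ge n$, sample $\lceil cn\ln n\rceil$ vertices. Return $\widehat S=0$ and the ccdh $\widetilde N$ of the distinct vertices seen.
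> 2. Sample a multiset $R_0$ of $r$ uniform vertices. Let $N_0(d)=\frac nr|\{v\in R_0:d_v\ge d\}|$ and $\widehat\Phi(t)=\frac nr\sum_{v\in R_0}\min(1,d_v/t)$.
> 3. Define $\widehat S$ as in Definition 2.3, with $\widehat\Phi$ in place of $\Phi$.
> 4. For each $d\in D$: if $d>k$ and some $i\in I$ has $\widehat\Phi(iq)\le(1-2\delta)d$, take the least such $i$ and set $\widehat N(d)=\mathrm{COUNT}(d,iq)$. Otherwise set $\widehat N(d)=N_0(d)$.
> 5. Let $\overline N(x)=\max\{\widehat N(d):d\in D,\ d\ge x\}$, with $\max\emptyset=0$. Return $\widehat S$ and $\widetilde N=\overline N+\widehat S$.

> **COUNT$(d,t)$**
> 1. Sample a fresh multiset $R$ of $r$ uniform vertices. Let $F=\frac nr\sum_{v\in R}\min(d_v,t)$. If $F=0$, return $0$.
> 2. For $j=1,\dots,r$:
>    - Pick $v\in R$ with probability proportional to $\min(d_v,t)$, and pick a uniform neighbor $u$ of $v$.
>    - If $d_u<d$, set $Y_j=0$.
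>    - Otherwise sample $\ell$ uniform neighbors $x$ of $u$. Let $\widehat W$ be $d_u$ times the average of $\min(1,t/d_x)$, and set $Y_j=F/\widehat W$.
> 3. Return $\frac1r\sum_jY_j$.

**The core theoretical bound.** The profile $N+S_q$ can be both learned and planted.

**Theorem 3.1.** *Let $G$ be any graph, and let $q\ge\Lambda^2$ be an integer.*

*(a) SHADE makes $O(q\,\varepsilon^{-7}\log^3n)$ queries. With probability at least $1-n^{-2}$, we have $\widetilde N\approx_\varepsilon N+S_q$ and $\widehat S\approx_\varepsilon S_q$.*

*(b) There is a distribution $\mathcal D_q$ over graphs $G'$ on $V$, all satisfying $N_{G'}\approx_\varepsilon N+S_q$, with the following property. Each fixed degree, neighbor or pair query has different answers in $G$ and $G'$ with probability at most $\Lambda^2/(3q)$.*

We prove (a) in §4 and (b) in §5. First we derive Theorem 1.4.

**Lemma 3.2.** *Let $f$ be any statistic, and let $q\ge\Lambda^2\,\mathrm{OPT}_{f,\alpha}(G)$. Then some $G'$ in the support of $\mathcal D_q$ has $\mathrm{dist}(f(G),f(G'))\le2\alpha$.*

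*Proof.* Take an $\alpha$-correct competitor that makes fewer than $q/\Lambda^2$ expected queries on $G$. Run it with the same coins on $G$ and on an independent $G'\sim\mathcal D_q$. The runs coincide unless some query of the run on $G$ has a different answer in $G'$. By a union bound for each setting of the coins, this has probability less than $1/3$.

Both outputs are correct with probability at least $1/3$. So with positive probability they are correct and equal. ∎

*Proof of Theorem 1.4.* Run SHADE with $q=\Lambda^2Q$. Let $\widehat G$ be a graph minimizing $\rho(N_{\widehat G},\widetilde N)$; finding it takes no queries.

Suppose the event in Theorem 3.1(a) holds. Every $G'$ in the support of $\mathcal D_q$ has $\rho(N_{G'},\widetilde N)\le2\varepsilon$, and hence $\rho(N_{G'},N_{\widehat G})\le4\varepsilon$. Given a robust $f$ with $\mathrm{OPT}_{f,\alpha}(G)\le Q$, take $G'$ from Lemma 3.2. Then
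$$\mathrm{dist}(f(\widehat G),f(G))\le\mathrm{dist}(f(\widehat G),f(G'))+\mathrm{dist}(f(G'),f(G))\le4\varepsilon+2\alpha.\qquad∎$$

## 4 Analysis of SHADE

If $q\ge n$, every vertex is seen whp. So assume $q<n$. The number of queries is $O(|D|r\ell)=O(q\varepsilon^{-7}\log^3n)$.

**Claim 4.1.** *Whp, for each $d\in D$, $\ |N_0(d)-N(d)|\le\delta\max(N(d),n/q)$. Whp, for each $i\in I$, the following holds for all $x\ge n/q$: if one of $\Phi(iq),\widehat\Phi(iq)$ is at least $x$, then the other is at least $(1-\delta)x$.*

*Proof.* Apply Theorem 2.1 with $B=n/r$. The exponent is at least $\delta^2r/3q$. This gives the first bound, and also $|\widehat\Phi(iq)-\Phi(iq)|\le\delta\max(\Phi(iq),n/q)$, which implies the second. ∎

**Lemma 4.2.** *Suppose $d\ge n/q$ and $\Phi(t)\le(1-\delta)d$. If $N(d)=0$, then $\mathrm{COUNT}(d,t)$ returns $0$. Otherwise, whp it returns a value within $O(\delta)(N(d)+t/q)$ of $N(d)$.*

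*Proof.* The first statement is immediate. Let $T=\{u:d_u\ge d\}$, and let $\Gamma(u)$ be the neighborhood of $u$. Put $w(v)=\min(1,t/d_v)$ and $W(u)=\sum_{v\in\Gamma(u)}w(v)$. At most $N(t)\le(1-\delta)d$ vertices have $w(v)<1$. Therefore
$$W(u)\ge d_u-(1-\delta)d\ge\delta d_u\qquad\text{for all }u\in T.\tag{3}$$

Define $y(v)=\sum_{u\in\Gamma(v)\cap T}w(v)/W(u)$. Then $\sum_vy(v)=N(d)$, and (3) gives $y(v)\le N(d)/(\delta d)$. By Theorem 2.1, with exponent at least $\delta^3rd/3n\ge\delta^3r/3q$, whp
$$y_R:=\frac nr\sum_{v\in R}y(v)\in(1\pm\delta)N(d).$$
The sum $F$ has mean $t\Phi(t)\le td$, and its terms are at most $nt/r$. So $F\le2td$ whp. Fix an $R$ with both properties, and note that $y_R>0$ forces $F>0$.

Let $Y_j^*$ be $Y_j$ computed with $W(u)$ in place of $\widehat W$. Since $\min(d_v,t)/d_v=w(v)$,
$$\mathbf E[Y_j^*\mid R]=\sum_{v\in R,\ d_v>0}\frac{\min(d_v,t)}{(r/n)F}\cdot\frac1{d_v}\sum_{u\in\Gamma(v)\cap T}\frac F{W(u)}=y_R .$$
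Also $Y_j^*\le2t/\delta$ by (3). Apply Theorem 2.1 with $x=\max(y_R,t/q)$, so that the exponent is at least $\delta^3r/6q$. Whp the average of the $Y_j^*$ is within $\delta x$ of $y_R$.

Finally, $\widehat W/d_u$ averages $\ell$ independent values in $[0,1]$, whose mean is at least $\delta$ by (3). So whp $\widehat W\in(1\pm\delta)W(u)$, and $Y_j\in(1\pm2\delta)Y_j^*$. ∎

*Proof of Theorem 3.1(a).* Assume all the events above hold. For $d\le k$, both $S(d)$ and $\widehat S(d)$ lie in $[K,(1+\delta)K]$. For $d>k$, Claim 4.1 compares them. Hence $\widehat S\approx_{O(\delta)}S$.

We next show that for every $d\in D$,
$$|\widehat N(d)-N(d)|\le O(\delta)\big(N(d)+S((1-3\delta)d)\big).\tag{4}$$
There are three cases.

- If $d\le k$, then $S(d)\ge n/q$, and Claim 4.1 gives (4).
- Suppose $d>k$ and step 4 finds no index. Then $\Phi(iq)\ge(1-3\delta)d$ for all $i\in I$. So $S((1-3\delta)d)\ge|I|\ge n/2q$, and Claim 4.1 again gives (4).
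- Suppose step 4 selects $i$. By Claim 4.1, $\Phi(iq)\le(1-\delta)d$, and $\Phi(jq)\ge(1-3\delta)d$ for all $j<i$. So Lemma 4.2 applies, and $S((1-3\delta)d)\ge i-1$. If $N(d)=0$, there is no error. Otherwise $t/q=i\le N(d)+S((1-3\delta)d)$, which gives (4).

By (4) and monotonicity, for all $x>0$,
$$\overline N(x)\le(1+O(\delta))N(x)+O(\delta)\,S((1-3\delta)x).$$
For $x\le n$, apply (4) at the largest $d\in D$ with $d\le\max(x,1)$. This point has $d\ge e^{-\delta}x$ and $N(d)\ge N(x)$. Thus
$$N(x)\le(1+O(\delta))\overline N(e^{-\delta}x)+O(\delta)\,S((1-4\delta)x),$$
and this is trivial for $x>n$. Adding $S(x)$ to both inequalities shows $\overline N+S\approx_{O(\delta)}N+S$. Replacing $S$ by $\widehat S$ on the left finishes the proof. ∎

## 5 Planting the Shadow

We now prove Theorem 3.1(b). For $q\ge n$ take $G'=G$, so assume $q<n$.

### 5.1 The random choices

Let $P$ consist of all vertices except the $\lceil\delta n\rceil$ of highest degree. Put $\mu=d_{(\lceil\delta n\rceil)}$, so every degree in $P$ is at most $\mu$.

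Let $U=\{v:d_v>(1-3\delta)n\}$. These vertices have too few non-neighbors to be rewired, and we leave their edges alone. We plant only the hubs indexed by
$$I^*=\{i\in I:\ i>\delta|U|,\ \Phi(iq)>k\},$$
with target degrees $b_i=\lfloor(1-4\delta)\Phi(iq)\rfloor$. Note that $b_i\ge(1-5\delta)\Phi(iq)\ge k/2$.

Make the following choices independently.

- Put each vertex of $P$ into a set $X$ with probability $K/n$.
- For each ordered pair $(v,w)$ such that $vw$ is an edge and $v,w\notin U$, assign at most one label. Label $i\in I^*$ has probability $1/(\delta iq)$.

The total probability $p$ of receiving a label satisfies
$$np\le\frac{2n\ln n}{\delta q}\le\frac{2\delta^3k}{c}.\tag{5}$$
An edge is *cut* if either of its orientations has a label. Let $C_i$ be the set of $v\notin X$ for which some pair $(v,w)$ has label $i$.

**Lemma 5.1.** *With probability at least $1/2$, all of the following hold.*

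1. *$(1-3\delta)K\le|X|\le(1+\delta)K$.*
2. *Every $v\notin U$ has at least $3k/4$ non-neighbors in $X\setminus\{v\}$, and lies on at most $k/4$ cut edges.*
3. *$|C_i|\ge b_i$ for every $i\in I^*$.*
4. *At most $20mp$ edges are cut.*

*Proof.* Item 4 holds with probability at least $0.9$ by Markov's inequality. The other items hold whp by Theorem 2.1, once we bound the means.

For item 1, the mean lies in $[(1-2\delta)K,K]$. For item 2, a vertex outside $U$ has at least $2\delta n-2\ge\delta n$ non-neighbors in $P$ other than itself. In expectation, at least $\delta K=k$ of them fall in $X$. Its expected number of cut edges is at most $2np\le k/8$.

For item 3, let $d_v^0$ be the degree of $v$ in $G-U$, with $d_v^0=0$ for $v\in U$. The events $v\in C_i$ are independent over $v$. By concavity, $1-e^{-y/\delta}\ge(1-\delta)\min(1,y)$ for $y\ge0$. Hence
$$\Pr[v\in C_i]\ge(1-\delta)^2\min\big(1,d_v^0/(iq)\big).$$
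We have $\sum_v(d_v-d_v^0)\le2n|U|$ and $i>\delta|U|$. So by (2),
$$\sum_v\min\big(1,d_v^0/(iq)\big)\ge\Phi(iq)-\frac{2n}{\delta q}\ge\Phi(iq)-\delta k\ge(1-\delta)\Phi(iq).$$
Thus $\mathbf E|C_i|\ge(1-\delta)^3\Phi(iq)\ge k/2$. Whp, $|C_i|\ge(1-\delta)^4\Phi(iq)\ge b_i$. ∎

### 5.2 The construction

Condition on the event of Lemma 5.1. Choose distinct *hubs* $x_i\in X$ for $i\in I^*$. There are at most $\delta k$ of them. Call the other vertices of $X$ *fillers*. Build $G'$ in four steps.

1. Delete the cut edges. Each deletion leaves an open *slot* in the adjacency list of each endpoint outside $X$.
2. For each $i\in I^*$, while $x_i$ has degree less than $b_i$, join it to a vertex $v\in C_i$ not currently adjacent to it. Use the slot at $v$ left by a pair $(v,w)$ with label $i$.
3. Fill the remaining slots one at a time. For a slot at $v$, consider the fillers not currently adjacent to $v$. Join $v$ to one that has so far received the fewest edges in this step.
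4. While two non-adjacent fillers both have degree less than $k$, join them.

The lists of vertices in $X$ are ordered arbitrarily. Let $\mathcal D_q$ be the distribution of $G'$.

Step 2 is possible because $|C_i|\ge b_i$ and different labels use different slots. In step 3 there are always at least $3k/4-\delta k-k/4\ge k/4$ available fillers, and there are at most $40mp$ slots in total. A filler that receives its $j$th edge in this step therefore has $(j-1)k/4\le40mp$. By (5) and $m\le hn$, each filler receives at most
$$g:=1+\delta^3h$$
edges in step 3. After step 4, the fillers of degree less than $k$ form a clique, so there are at most $k$ of them.

The graph $G'$ is simple, and every vertex outside $X$ has exactly its original degree.

**Claim 5.2.** *Each fixed query changes its answer with probability at most $\Lambda^2/(3q)$.*

*Proof.* An answer changes only if a vertex named in the query lies in $X$, or if the edge of $G$ that the query inspects is cut. Before conditioning, this has probability at most $2K/n+2p\le4K/n$. Conditioning at most doubles the probability. Finally, $8K/n\le16\Lambda/(\delta q)\le\Lambda^2/(3q)$. ∎

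### 5.3 The degrees of $G'$

Say that a vertex of $X$ *overshoots* if it is a filler of final degree above $k$, or a hub $x_i$ of final degree above $b_i$. An overshooting filler received no edge in step 4, and an overshooting hub received no new edge at all. So every overshooting vertex has degree in $(k/2,\theta]$, where $\theta=\mu+g$.

We cannot predict these degrees. The next claim shows that we do not need to.

**Claim 5.3.** *If $\theta>k/2$, then $K\le8\delta N(e^{-\delta}\theta)$.*

*Proof.* If $g\le\delta\mu$, then $e^{-\delta}\theta\le\mu$, and $N(\mu)\ge\delta n\ge K/\delta$ by (2).

Otherwise $k/2<\theta<2g/\delta$. Then $g>\delta k/4\ge2$, so $g\le2\delta^3h$. It follows that $\theta\le4\delta^2h\le h$, and $K<2\theta/\delta\le8\delta h\le8\delta N(\theta)$. ∎

*Proof of Theorem 3.1(b).* By Claim 5.2, it remains to compare profiles. Count separately the vertices outside $X$, the vertices of $X$ that do not overshoot, and those that do. Claim 5.3 gives
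$$N_{G'}(d)\le N(d)+(1+\delta)S(d)+16\delta N(e^{-\delta}d).$$
So $N_{G'}\preceq_{O(\delta)}N+S$.

For the other direction, first consider the hubs of the shadow that were not planted. Those with $\Phi(iq)\le k$ contribute at most $\delta K\,\mathbb 1[d\le k]$ to $S(d)$. Those with $i\le\delta|U|$ contribute at most $\delta|U|\,\mathbb 1[d\le n]\le\delta N((1-3\delta)d)$. Therefore
$$N(d)+S(d)\le(1+\delta)N((1-3\delta)d)+(1+\delta)K\,\mathbb 1[d\le k]+|\{i\in I^*:\Phi(iq)\ge d\}|.$$
Three disjoint sets of vertices of $G'$ account for these three terms.

- For every $x>0$, at least $(1-2\delta)N(x)$ vertices outside $X$ have degree at least $x$. For $x>\mu$ none are lost, and for $x\le\mu$ we have $|X|\le2\delta^2n\le2\delta N(x)$.
- At least $(1-3\delta)K-\delta k-k\ge(1-5\delta)K$ fillers have degree at least $k$.
- Each hub $x_i$ has degree at least $(1-5\delta)\Phi(iq)$.

Hence $N+S\preceq_{O(\delta)}N_{G'}$. ∎

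## 6 The ccdh and the Moments

### 6.1 The complexity of the ccdh

**Lemma 6.1.** *If $q\ge\Lambda^2\kappa_\varepsilon$, then $S_q(d)\le\delta N(e^{-\varepsilon}d)$ for all $d$. In particular, $N+S_q\preceq_\varepsilon N$.*

*Proof.* We may assume $q<n$. Since $\kappa_\varepsilon\ge n/h$, we have $k\le2h/\Lambda\le h$ and $K\le\delta h/2$. So the first term of $S_q(d)$ is at most $\delta N(d)/2$.

Suppose the second term equals $j\ge1$, and put $i=j\Lambda^2$. Then $i\kappa_\varepsilon\le jq\le n$, and
$$d\le\Phi(jq)\le\Phi(i\kappa_\varepsilon)\le e^\varepsilon d_{(i)}.$$
Thus $N(e^{-\varepsilon}d)\ge j\Lambda^2\ge2j/\delta$. ∎

*Proof of Theorem 1.6(1).* For the lower bound, let $q=\Lambda^2\lceil\mathrm{OPT}_\varepsilon(G)\rceil$. We show that $\kappa_{3\varepsilon}\le2q$, which is trivial if $q\ge n$.

Lemma 3.2 and Theorem 3.1(b) give $S_q\preceq_{3\varepsilon}N$, and $e^{3\varepsilon}<2$. Evaluating at $k$ gives $N(k/2)\ge K/2\ge k$, so $h\ge k/2\ge n/q$. For $i\le n/2q$ we have $S_q(\Phi(2iq))\ge2i$. So $N(e^{-3\varepsilon}\Phi(2iq))\ge i$, which means $\Phi(2iq)\le e^{3\varepsilon}d_{(i)}$. Hence $2q$ satisfies Definition 1.5.

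For the upper bound, we show $\mathrm{OPT}_{3\varepsilon}(G)=\widetilde O(\kappa_\varepsilon(G))$. A competitor holding a copy of $G$ runs two tests on its input $H$.

- For each $0\le j\le\lceil\log_2n\rceil$, it samples $O(\varepsilon^{-1}\log n)$ of the $\min(2^j,n)$ highest-degree vertices of $G$. It checks that they have the same degrees in $H$.
- It runs SHADE on $H$ with $q=\Lambda^2\kappa_\varepsilon(G)$, and checks that $\widetilde N\preceq_{2\varepsilon}N_G$.

If both tests pass, it outputs $N_G$. Otherwise it reads all degrees and outputs $N_H$.

Whp the first test fails if more than an $\varepsilon/4$ fraction of one of its sets has different degrees in $H$. If no set does, then $N_H\ge(1-\varepsilon/2)N_G\ge e^{-\varepsilon}N_G$. If SHADE succeeds and the second test passes, then $N_H\preceq_\varepsilon\widetilde N\preceq_{2\varepsilon}N_G$. So the competitor is $3\varepsilon$-correct. On input $G$, both tests pass with probability at least $1-n^{-2}$, by Lemma 6.1. ∎

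*Proof of Theorem 1.6(2).* Run SHADE with accuracy $\eta=\varepsilon/(c\log n)$, with $\delta,\Lambda$ set accordingly, for $q=\Lambda^2,2\Lambda^2,4\Lambda^2,\dots$. Stop and output $\widetilde N$ as soon as
$$\widehat S(d)\le\eta\,\widetilde N(e^{-3\eta}d)\quad\text{for all }d.\tag{6}$$
This happens at the latest when $q\ge n$. All runs succeed except with probability $O(n^{-2}\log n)$, and failures add $\widetilde O(1)$ to the expected cost. So assume all runs succeed.

If $q\ge\Lambda^2\kappa_\eta$, then Lemma 6.1 gives
$$\widehat S(d)\le\delta e^\eta N(e^{-2\eta}d)\le\delta e^{2\eta}\widetilde N(e^{-3\eta}d),$$
so (6) holds. The cost is therefore $\widetilde O(\kappa_\eta)$, which is $\widetilde O(\mathrm{OPT}_{\eta/3})$ by part 1.

Conversely, (6) implies $S(d)\le2\eta\,(N+S)(e^{-5\eta}d)$ for all $d$. Iterate this $L=\lceil\log_2n\rceil$ times. Since $S\le n$ and $2\eta\le1/4$,
$$S(d)\le4\eta N(e^{-5L\eta}d)+\tfrac12 .$$
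As $S$ is integer-valued, $S(d)\le8\eta N(e^{-5L\eta}d)$. Hence $\widetilde N\approx_{O(L\eta)}N$, and $O(L\eta)\le\varepsilon$. ∎

### 6.2 Knowing when to stop

*Proof of Theorem 1.6(3).* Set
$$\varepsilon=\eta/15,\quad a=\lfloor n^{2/3}\rfloor,\quad b=\lfloor n/4\rfloor,\quad L=\lfloor\tfrac1{10}\log_2n\rfloor,\quad q_0=2^{\lfloor\frac12\log_2n\rfloor}.$$
Let $G_0$ be the disjoint union of the complete bipartite graph $K_{a,b}$, one $2^jq_0$-regular graph on $\lfloor n/4L\rfloor$ vertices for each $j=1,\dots,L$, and isolated vertices. Below, $\Phi$ and $\mathcal D_{q_0}$ refer to $G_0$.

Let $\varphi(t)$ be the contribution of the regular graphs to $\Phi(t)$. Then:

- $\Phi(t)\le a+b+\varphi(t)$ for all $t$, and $\Phi(t)\ge b+\varphi(t)$ for $t\le a$;
- $\varphi(q_0)\ge n/4-L$, and $\varphi(t)=o(\varepsilon n)$ for $t>a$;
- $\varphi(t/2)-\varphi(t)\le n/4L$ for all $t$, since the difference telescopes.

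*The algorithm is slow on some $G$ in the support of $\mathcal D_{q_0}$.* Every such $G$ has maximum degree at least $e^{-\varepsilon}\Phi(q_0)\ge e^{-\varepsilon}(2-o(1))b$, while $G_0$ has maximum degree $b$. So $\rho(N_G,N_{G_0})>1/5$.

Run the algorithm with the same coins on $G_0$ and on $G\sim\mathcal D_{q_0}$. The runs must differ with probability at least $1/3$. They differ within the first $\lfloor q_0/2\Lambda^2\rfloor$ queries with probability at most $1/6$. Hence some $G$ in the support costs $\widetilde\Omega(q_0)$ expected queries.

*Every $G$ in the support has small $\mathrm{OPT}_\eta$.* Let $q=2q_0/2^{\lfloor\varepsilon L\rfloor}=O(q_0n^{-\varepsilon/10})$, and let $i\le n/q$. Note that $n/q\le a/4$.

Since $N_G\approx_\varepsilon N_{G_0}+S_{q_0}$, the graph $G$ has at least $a/2$ vertices of degree at least $e^{-\varepsilon}b$. So $h(G)\ge n/q$ and $d_{(i)}(G)\ge e^{-\varepsilon}b$. If $2iq_0\le a$, the shadow also gives $d_{(i)}(G)\ge e^{-\varepsilon}\Phi(2iq_0)$. In all cases,
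$$d_{(i)}(G)\ge e^{-\varepsilon}\big(b+\varphi(2iq_0)-o(\varepsilon n)\big).$$

On the other hand, $S_{q_0}=o(\varepsilon n)$ everywhere. Integrating the relation between the profiles gives $\Phi_G(t)\le e^{2\varepsilon}(\Phi(t)+o(\varepsilon n))$. Passing from $2iq_0$ to $iq$ takes $\lfloor\varepsilon L\rfloor$ halvings, so
$$\Phi_G(iq)\le e^{2\varepsilon}\big(b+\varphi(2iq_0)+\varepsilon n/4+o(\varepsilon n)\big)\le e^{5\varepsilon}d_{(i)}(G).$$
Thus $\kappa_{5\varepsilon}(G)\le q$. By part 1, $\mathrm{OPT}_\eta(G)=\widetilde O(q_0n^{-\eta/150})$. ∎

### 6.3 Moments

*Proof of Theorem 1.7.* The function $\sigma$ is non-increasing, and $\kappa^{(s)}\le n+1$. For a positive integer $j$, the term $\Phi(ijq)^s$ is at most each of the $j$ terms of $\sigma(q)$ with indices in $((i-1)j,\,ij]$. Hence $\sigma(jq)\le\sigma(q)/j$. Also, for $\Lambda^2\le q<n$,
$$\sigma(q)\le M_s(S_q)\le\delta^{-1}(2\Lambda)^{s+1}\sigma(q).\tag{7}$$

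For the lower bound, take $\varepsilon=1/10$ and $q=\Lambda^2\lceil\mathrm{OPT}_{\ln M_s,\ln2}(G)\rceil$. We may assume $q<n$. Lemma 3.2 gives a graph $G'$ with $M_s(N_{G'})\le4M_s$. By (1) and (7), $\sigma(q)\le4e^{(s+1)/10}M_s$. The scaling of $\sigma$ then gives $\kappa^{(s)}=O(q)$.

For the upper bound, run SHADE with accuracy $\eta=\varepsilon/(c(s+1))$ and doubling budgets, as in §6.1. Stop when $M_s(\widehat S)\le\eta M_s(\widetilde N)$, and output $M_s(\widetilde N)$. As before, assume all runs succeed.

When the algorithm stops, (1) gives $M_s(S)\le2\eta(M_s+M_s(S))$. So $M_s(S)\le4\eta M_s$, and by (1) the output lies in $(1\pm\varepsilon)M_s$.

The algorithm stops once $M_s(S_q)\le\eta M_s/2$. By (7) and the scaling of $\sigma$, this holds for every budget
$$q\ge\lceil2(2\Lambda)^{s+1}/(\delta\eta)\rceil\,\kappa^{(s)}.$$
The expected cost is therefore $\widetilde O(\kappa^{(s)})$. ∎
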